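# The number of Tikhonov solves for Gaussian deblurring by rational filters in the maximum norm

Claude

*Autonomous unpublished manuscript*

**Abstract**
The fast nonstationary iterated Tikhonov method pairs a solve with parameter $\alpha$ and a solve with parameter $\alpha^2$. We ask what this additional factor, or any rational replacement for it, can achieve when the error is measured at the worst point of an image. We consider Gaussian blur $A$ on $\mathbb R^d$, images in a Hölder ball of order $s$, and noise bounded by $\delta=e^{-L}$. For small $\delta$ and every $n$, we determine up to constants the least worst-case error of the methods $g(A^*A)A^*$ whose residual function is rational of degree at most $n$. The optimal rate $L^{-s/2}$ requires degree of order $\ln L$, $\sqrt L$, $L$ and $L\ln L$ for $d=1$, $d=2$, $d=3$ and $d\ge4$, respectively. A relaxed Tikhonov iteration attains it with that many solves. Without relaxation, no parameter sequence improves on the order of a single solve. The lower bounds also hold for parameters chosen from the data.

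**Keywords** Ill-posed problems · Iterated Tikhonov regularization · Maximum norm · Rational filters · Image deblurring

**Mathematics Subject Classification** 65J20 · 65R30 · 41A20 · 42B15

## 1 Introduction

We study the recovery of a bounded image $x^\dagger:\mathbb R^d\to\mathbb R$ from
$$y^\delta=Ax^\dagger+\delta\eta,\qquad \|\eta\|_\infty\le1, \tag{1.1}$$
where $A=A^*$ is convolution with the Gaussian $(2\pi)^{-d/2}e^{-|z|^2/2}$. Many regularization methods for (1.1) have the form
$$x_0^\delta=0,\qquad x_j^\delta=x_{j-1}^\delta+F_j\,(y^\delta-Ax_{j-1}^\delta),\quad j=1,2,\dots \tag{1.2}$$
The choice $F_j=(A^*A+\alpha_jI)^{-1}A^*$ gives the nonstationary iterated Tikhonov method (NSIT) [1]. Relaxation factors were studied by Chang et al. [2]. Linear combinations of Tikhonov solutions are used in extrapolation [3] and in aggregation, which Kindermann [4] analyses as a rational Krylov method.

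Bechouat [5] introduced a fast variant (FNSIT), with
$$F_j=(A^*A+\alpha_jI)^{-1}A^*+\alpha_j(A^*A+\alpha_jI)^{-1}(A^*A+\alpha_j^2I)^{-1}A^* .$$
One such step equals two NSIT steps with parameters $\alpha_j$ and $\alpha_j^2$. In [5] the method is tested on two-dimensional Gaussian blur, and the search for an additional factor giving fewer iterations and smaller errors is proposed.

These works measure errors in Hilbert norms. For Gaussian blur and Sobolev smoothness, one Tikhonov solve is already order optimal in $L^2$ [6], so such rates cannot separate the methods. They also do not control the height of ringing artefacts. Outside Hilbert spaces, Hào [7] obtained optimal stability estimates by mollification, and Alaifari et al. [8] constructed weighted spectral filters that are stable in $L^\infty$. These constructions do not tell us what a given number of Tikhonov solves can achieve, and we know of no earlier bounds of that kind for (1.1).

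The pair $(\alpha,\alpha^2)$ suggests an answer. A Tikhonov solve with $\alpha=e^{-\ell}$ cuts off frequencies almost sharply at radius $\sqrt\ell$, and the solve with $\alpha^2$ does so at $\sqrt{2\ell}$. The pair therefore bounds a window suitable for a mean of de la Vallée Poussin type. FNSIT uses only the two ends of this window. How many solves are needed inside it, and can any other rational factor do better?

In this paper we answer both questions. Put $L=\ln(1/\delta)$, $\nu=(d-1)/2$, and
$$\kappa_n=n\quad(d=2,3),\qquad \kappa_n=\Big(\frac n{\ln(n+1)}\Big)^{\nu}\quad(d\ge4).$$
Consider the methods $g(A^*A)A^*$ for which $1-\lambda g(\lambda)$ is rational of degree at most $n$. For small $\delta$, and uniformly in $n\ge 1$, we prove that their least worst-case error in the maximum norm on the unit ball of $C^s$ is of order
$$\Phi_n(L)=\begin{cases}L^{-s/2}\Big(1+\dfrac{\ln L}{n}\Big),&d=1,\\[3mm] L^{-s/2}\Big(1+\dfrac{L^\nu}{\kappa_n}\Big)^{\min\{1,\,s/(d-1)\}},&d\ge2.\end{cases} \tag{1.3}$$
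The upper bound uses $n$ solves with parameters between $\alpha^2$ and $\alpha$. The lower bound allows arbitrary complex poles and data-dependent coefficients. NSIT and FNSIT, with any number of steps, never improve on the order $\Phi_1(L)$.

Two ingredients are classical: smoothing a cut-off by averaging, and the smoothness of order $\nu$ of radial Fourier transforms, which goes back to Schoenberg [9]. The main new tool is Lemma 4.5, a local inequality for rational functions. It is related to the Bernstein inequalities with pole-dependent weights in [10], but it bounds the derivative by a Taylor remainder instead of the supremum norm.

Section 2 defines the method, and Sect. 3 estimates its error. Section 4 proves the lower bounds. Section 5 extends them to a-posteriori rules and discusses two-dimensional images.

## 2 A relaxed iteration method

Fix $d\ge1$ and $s>0$. The space $C^s$ consists of the real functions with bounded derivatives up to order $\lceil s\rceil-1$, those of the highest order being Hölder continuous with exponent $s-\lceil s\rceil+1$. In particular, $s=1$ means bounded and Lipschitz. Positive constants $c,C$ depend only on $d$, $s$ and any exponents fixed in a statement. We assume $0<\delta\le\delta_0(d,s)$ unless stated otherwise.

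If $m=\mathcal F\mu$ is the Fourier transform of a finite measure, $\|m\|_M$ denotes the total variation of $\mu$. This is the $L^\infty$ operator norm of the multiplier $m$, and it is invariant under dilation. We fix an even function $\chi\in C_c^\infty(-2,2)$ equal to $1$ on $[-1,1]$.

Let $\mathcal G_n$ be the set of real rational functions $g$ without poles in $[0,1]$ whose residual function
$$f(\lambda)=1-\lambda g(\lambda)$$
has numerator and denominator of degree at most $n$. This class covers $n$ steps of NSIT, of its relaxed version or of any polynomial iteration. It also covers $\lfloor n/2\rfloor$ steps of FNSIT and all linear combinations of $n$ Tikhonov solutions. In these iterations, each solve or explicit step with $A^*A$ adds at most one to the degree.

The symbol of $A^*A$ is $\lambda=e^{-|\xi|^2}$. By Wiener's lemma, $R_g=g(A^*A)A^*$ is convolution with an integrable function. We have
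$$x^\dagger-R_gy^\delta=f(A^*A)x^\dagger-\delta R_g\eta .$$
Since $x^\dagger$ and $\eta$ can be translated and negated independently, the worst-case error is
$$e(g,\delta)=b(g)+\delta\|R_g\|,\qquad b(g)=\sup_{\|x\|_{C^s}\le1}\|f(A^*A)x\|_\infty, \tag{2.1}$$
where $\|R_g\|$ is the operator norm on $L^\infty$.

To define our method, take $n\ge1$, $\ell\ge1$ and $\alpha=e^{-\ell}$. Set
$$\vartheta=\sqrt2-1\quad(d\le3),\qquad \vartheta=\min\Big\{\sqrt2-1,\ \frac{c_*n}{\ell\ln(n+1)}\Big\}\quad(d\ge4),$$
where $c_*=c_*(d)>0$ is fixed in the proof of Lemma 3.2. Let $\varpi(u)=e^{-1/(u(1-u))}$ on $(0,1)$ and $\varpi=0$ elsewhere. For $1\le j\le n$ put
$$h=\frac{\vartheta}{n+1},\qquad v_j=1+jh,\qquad \alpha_j=\alpha^{v_j^2},\qquad p_j=\frac{\varpi(j/(n+1))}{\sum_{i=1}^n\varpi(i/(n+1))}.$$
Then $\alpha>\alpha_1>\dots>\alpha_n>\alpha^2$. Our filter is
$$g_{n,\ell}(\lambda)=\sum_{j=1}^n\frac{p_j}{\lambda+\alpha_j}\in\mathcal G_n . \tag{2.2}$$
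The $n$ solves can be done in parallel. They can also be arranged as an iteration.

**Lemma 2.1** *There are $\omega_1,\dots,\omega_n\in(0,1]$ such that (1.2) with $F_j=\omega_j(A^*A+\alpha_jI)^{-1}A^*$ gives $x_n^\delta=R_{g_{n,\ell}}y^\delta$.*

*Proof* The residual function $f=\sum_jp_j\alpha_j/(\lambda+\alpha_j)$ has positive residues. It therefore has a zero $-\beta_j$ with $\alpha_j<\beta_j<\alpha_{j-1}$ for each $j=2,\dots,n$. Put $\beta_1=\infty$ and $\omega_j=1-\alpha_j/\beta_j$. Since $f(0)=1$ and $f(\infty)=0$,
$$f(\lambda)=\prod_{j=1}^n\frac{1+\lambda/\beta_j}{1+\lambda/\alpha_j}=\prod_{j=1}^n\Big(1-\frac{\omega_j\lambda}{\lambda+\alpha_j}\Big).$$
This is the residual function of the stated iteration. □

## 3 Error estimate

The operator $R_{g_{n,\ell}}A$ has symbol $\Psi(|\xi|/\sqrt\ell)$, where
$$\Psi(v)=\sum_{j=1}^np_jH\big(\ell(v^2-v_j^2)\big),\qquad H(t)=\frac1{1+e^t}.$$
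We first estimate the one-dimensional Fourier transform of the even function $\Psi$.

**Lemma 3.1** *There is an absolute constant $c>0$ such that, for every integer $N\ge0$,*
$$|\mathcal F\Psi(\tau)|\le \frac{C_N\,e^{-c|\tau|/\ell}}{(1+|\tau|)\,\big(1+n\operatorname{dist}(h\tau,2\pi\mathbb Z)\big)^{N}}.$$

*Proof* For $|\tau|\le1$ this follows from $\|\Psi\|_{L^1}\le C$ and $nh\le1$. Let $\tau>1$ and $y\in[1,\sqrt2]$. The poles of $H(\ell(v^2-y^2))$ in the upper half-plane are $\zeta_m$ and $-\overline{\zeta_m}$, where
$$\zeta_m=\sqrt{y^2+i\theta_m},\qquad\theta_m=(2m+1)\pi/\ell,\qquad m\ge0.$$
The residue at a pole $\zeta$ is $-1/(2\ell\zeta)$. Close the contour by semicircles passing midway between the poles. On these the function is bounded, and it decays rapidly in sectors around the real axis, while $e^{i\tau v}$ decays exponentially elsewhere. We obtain
$$\int_{\mathbb R}e^{i\tau v}H(\ell(v^2-y^2))\,dv=\operatorname{Im}\big(e^{i\tau y}a(y)\big),\qquad a(y)=\frac{2\pi}\ell\sum_{m\ge0}\frac{e^{i\tau(\zeta_m-y)}}{\zeta_m}.$$

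Put $\sigma(\theta)=\sqrt{1+\theta}-1$. Then $\operatorname{Im}\zeta_m\asymp\sigma(\theta_m)$ and $|\zeta_m|^{-1}\asymp\sigma'(\theta_m)$. All $y$-derivatives of $\zeta_m-y=i\theta_m/(\zeta_m+y)$ are $O(\sigma(\theta_m))$, and those of $1/\zeta_m$ are $O(\sigma'(\theta_m))$. Hence the $l$-th derivative of the $m$-th term is at most $C_le^{-c\tau\sigma(\theta_m)}\sigma'(\theta_m)$. This majorant decreases in $\theta_m$, so
$$|a^{(l)}(y)|\le C_l\int_{\pi/(2\ell)}^\infty e^{-c\tau\sigma(\theta)}\sigma'(\theta)\,d\theta\le C_lK,\qquad K=\tau^{-1}e^{-c'\tau/\ell}.$$

Extend the sequence $u_j=p_ja(v_j)$ by zero. It consists of the values at $j/(n+1)$ of a smooth function supported in $[0,1]$, whose derivatives of each order are $O(K/n)$. Thus
$$\sum_j|u_j|\le CK,\qquad \sum_j|\Delta^Nu_j|\le C_NKn^{-N}.$$
Since $\mathcal F\Psi(\tau)=\operatorname{Im}\big(e^{i\tau}\sum_ju_je^{ijh\tau}\big)$, the claim follows by $N$ summations by parts. □

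Write $\Lambda_n(\ell)=1+(\ln\ell)/n$ for $d=1$, and $\Lambda_n(\ell)=1+\ell^\nu/\kappa_n$ for $d\ge2$.

**Lemma 3.2** *For $g=g_{n,\ell}$,*
$$\|R_gA\|\le C\Lambda_n(\ell),\qquad b(g)\le C\ell^{-s/2}\Lambda_n(\ell),\qquad\|R_g\|\le Ce^{2\ell}.$$

*Proof* We first show that
$$\int_{\mathbb R}|\mathcal F\Psi(\tau)|(1+|\tau|)^\nu\,d\tau\le C\Lambda_n(\ell). \tag{3.1}$$
Use Lemma 3.1 with $N>\nu+1$, noting that $nh\ge\vartheta/2$. The interval $|\tau|\le\pi/h$ contributes at most $C\vartheta^{-\nu}$. This includes the case $\nu=0$, where $\vartheta$ is fixed. The intervals of the same length centred at $\pm2\pi m/h$, $m\ge1$, contribute at most
$$\frac C\vartheta\sum_{m\ge1}\Big(\frac mh\Big)^{\nu-1}e^{-cm/(h\ell)}\le\begin{cases}Cn^{-1}\ln(2+\ell),&\nu=0,\\ Cn^{-1}\ell^\nu e^{-c_1n/(\vartheta\ell)},&\nu>0,\end{cases}$$
with an absolute constant $c_1>0$. This proves (3.1) for $d\le3$. For $d\ge4$ take $c_*=c_1/\nu$. The last exponential is then at most $(n+1)^{-\nu}$, and $\vartheta^{-\nu}\le C\Lambda_n(\ell)$, so (3.1) holds again.

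For $v\ge0$ put $\chi_0(v)=\chi(4v)$, $\chi_2(v)=1-\chi(v/2)$ and $\chi_1=1-\chi_0-\chi_2$. We regard these functions and $\Psi$ as radial functions on $\mathbb R^d$. By the asymptotics of Bessel functions [11, Ch. VIII] and integration by parts, the kernel of $\chi_1(|\xi|)e^{i\tau|\xi|}$ is bounded by
$$C_N(1+|z|)^{-\nu}\big(1+\big||z|-|\tau|\big|\big)^{-N}.$$
Its $L^1$ norm is therefore at most $C(1+|\tau|)^\nu$. Fourier inversion and (3.1) give $\|\chi_1\Psi\|_M\le C\Lambda_n(\ell)$.

On $|\xi|\le1/2$, the function $1-\Psi$ and its derivatives of any fixed order are $O(e^{-\ell/2})$. On $|\xi|\ge2$, the function $\Psi$ and its derivatives are $O(e^{-\ell|\xi|^2/4})$. The Sobolev bound $\|m\|_M\le C\|m\|_{W^{d,2}}$ yields
$$\|\chi_0(1-\Psi)\|_M\le Ce^{-\ell/2},\qquad\|\chi_2\Psi\|_M\le C.$$
This proves the first assertion.

Let $S$ have symbol $\chi_0(|\xi|/\sqrt\ell)$. Its kernel is a dilated Schwartz function with integral one and vanishing higher moments. Taylor's formula gives $\|x-Sx\|_\infty\le C\ell^{-s/2}\|x\|_{C^s}$. Splitting $x=Sx+(x-Sx)$, we get
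$$b(g)\le Ce^{-\ell/2}+C\Lambda_n(\ell)\ell^{-s/2},$$
which proves the second assertion.

Finally, $R_g$ is a convex combination of the multipliers
$$\tfrac12\alpha_j^{-1/2}\operatorname{sech}\big((|\xi|^2-\ell v_j^2)/2\big).$$
Here $\alpha_j^{-1/2}\le e^\ell$, and the $W^{d,2}$ norm of the last factor grows at most polynomially in $\ell$. □

**Theorem 3.3** *Let $\ell=L/4$ if $s\ge d-1$, and $\ell=\min\{L/4,\kappa_n^{1/\nu}\}$ otherwise. Then, for every $n\ge1$,*
$$e(g_{n,\ell},\delta)\le C\,\Phi_n(L).$$

*Proof* By Lemma 3.2, the noise term in (2.1) is at most $C\delta^{1/2}\le CL^{-s/2}$. If $s\ge d-1$, then $\ell^{-s/2}\Lambda_n(\ell)\le C\Phi_n(L)$ directly. If $s<d-1$, then $\Lambda_n(\ell)\le2$ and
$$\ell^{-s/2}\asymp L^{-s/2}+\kappa_n^{-s/(d-1)}\asymp\Phi_n(L).\qquad\square$$

## 4 Lower bounds

Let $g\in\mathcal G_n$ and $b=b(g)$. We use the residual function in two variables:
$$\psi(\rho)=f(e^{-\rho^2}),\qquad\varphi(t)=f\Big(\frac1{1+e^t}\Big)=\psi(\rho(t)),\qquad\rho(t)=\sqrt{\ln(1+e^t)}.$$

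### 4.1 Smoothness of the residual function

**Lemma 4.1** *We have*
$$\|\psi(|\cdot|)\chi(|\cdot|/R)\|_M\le CbR^s\qquad(R\ge1), \tag{4.1}$$
$$|\varphi(u)|\le Cb(1+|u|)^{s/2}\qquad(u\in\mathbb R), \tag{4.2}$$
$$|1-\psi(\rho)|\le\delta\|R_g\|\qquad(\rho^2\ge2L). \tag{4.3}$$

*Proof* The multiplier $\chi(|\xi|/R)$ maps $L^\infty$ into $C^s$ with norm at most $CR^s$, which gives (4.1). Taking $R^2=1+|u|\ge\rho(u)^2$ gives (4.2). For (4.3), observe that the symbol $(1-\psi(|\xi|))e^{|\xi|^2/2}$ of $R_g$ is bounded by $\|R_g\|$. □

**Lemma 4.2** *Let $d\ge2$, $k=\lceil\nu\rceil-1$ and $t\ge1$. Then*
$$|\varphi^{(l)}(t)|\le Cb\,t^{s/2-l}\qquad(0\le l\le k),$$
$$|\varphi^{(k)}(u)-\varphi^{(k)}(t)|\le Cb\,t^{s/2-\nu}|u-t|^{\nu-k}\qquad(t/2\le u\le2t).$$

*Proof* Apply (4.1) with $R=2\sqrt t$ and average over spheres. For $0\le\rho\le R$ this gives
$$\psi(\rho)=\int\Omega(\rho|z|)\,d\mu(z),\qquad\|\mu\|\le Cb\,t^{s/2},$$
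where $\Omega(\tau)$ is the mean of $e^{-i\tau\omega_1}$ over the unit sphere.

Stationary phase gives $|\Omega^{(l)}(\tau)|\le C_l(1+\tau)^{-\nu}$ [11, Ch. VIII]. Hence the functions $v\mapsto\Omega(Xv)$, $X\ge0$, are uniformly bounded in $C^\nu[1/2,2]$. Indeed, for $X\ge1$, the increment of the $k$-th derivative over a step $h$ is at most $CX^{k-\nu}\min\{1,hX\}\le Ch^{\nu-k}$. Thus $v\mapsto\psi(\sqrt t\,v)$ has norm at most $Cb\,t^{s/2}$ in this space.

The maps
$$w\mapsto\rho(tw)/\sqrt t=\big(w+t^{-1}\ln(1+e^{-tw})\big)^{1/2}$$
send $[1/2,2]$ into itself, and their derivatives are bounded uniformly in $t\ge1$. So $w\mapsto\varphi(tw)$ obeys the same bound, which is the assertion. □

For $d=1$ there is no such gain of smoothness. We use instead the averaged increments
$$W_h\psi(a)=\frac1h\int_h^{2h}\big(\psi(a+u)-\psi(a-u)\big)\,du .$$

**Lemma 4.3** *Let $d=1$ and $R\ge1$. Let $h$ run over a set of distinct integer powers of $8$, and let $|a_h|+2h\le R$. Then*
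$$\sum_h|W_h\psi(a_h)|\le CbR^s.$$

*Proof* By (4.1), $\psi=\mathcal F\mu$ on $[-R,R]$ with $\|\mu\|\le CbR^s$. Applied to $\rho\mapsto e^{-iz\rho}$, the operation $W_h$ gives values of modulus at most $C\min\{h|z|,(h|z|)^{-1}\}$. The sum of these bounds over $h$ is bounded uniformly in $z$. Integrate against $|\mu|$. □

### 4.2 Iterations without relaxation

The next theorem applies to NSIT and FNSIT with any parameters and any number of steps.

**Theorem 4.4** *Let $f(\lambda)=\prod_{j=1}^m(1+\lambda/\beta_j)^{-1}$ with arbitrary $m\ge 1$ and $\beta_j>0$, and put $\gamma=\sum_j\beta_j^{-1}$. There is $\gamma_0=\gamma_0(d,s)$ such that, for $\gamma\ge\gamma_0$,*
$$b(g)\ge c\begin{cases}(\ln\gamma)^{-s/2}\ln\ln\gamma,&d=1,\\(\ln\gamma)^{(d-1-s)/2},&d\ge2.\end{cases} \tag{4.4}$$
*For every $\gamma$, we have $e(g,\delta)\ge c\,\Phi_1(L)$.*

*Proof* For $\lambda\ge0$,
$$\max\{0,1-\gamma\lambda\}\le f(\lambda)\le(1+\gamma\lambda)^{-1}. \tag{4.5}$$
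Put $\ell=\ln\gamma$, and suppose that $\ell$ is large.

If $d=1$, then $\psi(\rho)\le1/4$ for $\rho^2\le\ell-2$, and $\psi(\rho)\ge3/4$ for $\rho^2\ge\ell+2$. Hence $W_h\psi(\sqrt\ell)\ge1/2$ whenever $2/\sqrt\ell\le h\le\sqrt\ell/2$. Lemma 4.3 with $R=2\sqrt\ell$ gives (4.4).

If $d\ge2$, then (4.5) gives $\varphi(\ell+2)-\varphi(\ell-2)\ge1/2$. Let $P$ be the Taylor polynomial of $\varphi$ at $\ell$ of degree $k=\lceil\nu\rceil-1$, and let $K=32(k+1)^2$. By Lemma 4.2,
$$|\varphi-P|\le Cb\,\ell^{s/2-\nu}\quad\text{on }[\ell-K,\ell+K].$$
Suppose this bound were at most $1/16$. Then $|P|\le2$ on the interval, and Markov's inequality gives $|P'|\le1/16$. It would follow that $\varphi(\ell+2)-\varphi(\ell-2)\le3/8$, a contradiction. This proves (4.4).

For the last assertion, note that $\Phi_1$ is bounded. If $\gamma\le\gamma_0$, then (4.5) and (4.2) give $b\ge c$. If $\gamma\ge\delta^{-2}$, then (4.5) and (4.3) give $\delta\|R_g\|\ge1/2$. In the remaining case, use (4.4) with $\ln\gamma\le2L$. □

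### 4.3 General rational filters

Let $\mathcal R_n$ be the set of functions $\varphi(t)=r(e^t)$, where $r$ is real rational of degree at most $n$ and has no pole in $[0,\infty]$. The function $\varphi$ associated with any $g\in\mathcal G_n$ belongs to $\mathcal R_n$. List the poles $a_j$ of $r$ with multiplicity, and put
$$t_j=\ln|a_j|,\qquad V(t)=\sum_je^{-|t-t_j|/4}.$$
The function $V$ measures the density of the poles near $t$. It satisfies
$$\int_{\mathbb R}V\le8n,\qquad V(u)\le e^{|u-t|/4}V(t). \tag{4.6}$$
We write $P_t$ for the Taylor polynomial of $\varphi$ of degree $k$ at $t$.

We shall use the following consequence of the Remez inequality. On at least half of any interval, a complex polynomial of degree at most $k$ has modulus at least $c_k$ times its maximum over that interval.

**Lemma 4.5** *Let $k\ge0$ be an integer, $N\ge k$, $\varphi\in\mathcal R_n$, $t\in\mathbb R$ and $\varepsilon>0$. Suppose that*
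$$|\varphi(u)-P_t(u)|\le\varepsilon(1+|u-t|)^N\qquad(u\in\mathbb R). \tag{4.7}$$
*There are $c_0,C>0$, depending only on $k$ and $N$, with the following properties.*

*(i) If $V(t)\le c_0$, then $|\varphi'(t)|\le C\varepsilon V(t)$.*

*(ii) If $k\ge1$, then $|\varphi'(t)|\le C\varepsilon e^{CV(t)}$.*

*Proof* The class $\mathcal R_n$ is invariant under translation, so we take $t=0$. We may assume that $r$ is not constant.

(i) Put $M=\max_{1\le l\le k+1}|\varphi^{(l)}(0)|$ and $D=\min_j|t_j|$. Since $e^{-D/4}\le V(0)\le c_0$, we may take $D$ large. Let $w_j$ be the square root of $a_j$ in the upper half-plane, and set
$$B(w)=\prod_j\frac{w-w_j}{w-\overline{w_j}}.$$
The function $(r(w^2)-r(1))B(w)$ is bounded and analytic in the upper half-plane. By (4.7), its modulus on the real axis is at most
$$C(\varepsilon+M)\big(1+\big|\ln|w|\big|\big)^N.$$
The same bound holds throughout the half-plane, with a larger $C$. This follows by scaling, since the Poisson integral of $(1+|\ln|u||)^N$ is bounded on the unit semicircle.

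If $|\ln|w||\le D/4$, the ratio of the smaller to the larger of $|w|$ and $|w_j|$ is at most $e^{-|t_j|/4}$. Hence $|B(w)|\ge1-2V(0)\ge1/2$. Consequently
$$|r(\zeta)-r(1)|\le C(\varepsilon+M)D^N\qquad\text{for }e^{-D/2}\le|\zeta|\le e^{D/2}.$$
For $m\ne0$, the Laurent coefficients of $r$ in this annulus therefore satisfy $|r_m|\le C(\varepsilon+M)D^Ne^{-|m|D/2}$. Since $\varphi^{(l)}(0)=\sum_mm^lr_m$, we obtain
$$M\le C(\varepsilon+M)D^Ne^{-D/2}\le C(\varepsilon+M)V(0).$$
For small $c_0$, the term containing $M$ on the right can be absorbed.

(ii) The idea is that $\varphi$ has period $2\pi i$, whereas a nonconstant polynomial does not. Put $P=P_0$ and $M=\max_{1\le l\le k}|\varphi^{(l)}(0)|$. We may assume that $M/\varepsilon$ exceeds a large constant.

The function $F=\varphi-P$ is meromorphic in the strip $0<\operatorname{Im}z<4\pi$ and grows at most polynomially at its ends. For each $j$ it has two poles with real part $t_j$, and it has no others. None lies on a line $\operatorname{Im}z\in2\pi\mathbb Z$. By (4.7) and periodicity, for real $u$,
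$$|F(u)|\le\varepsilon(1+|u|)^N,\qquad|F(u+4\pi i)|\le CM(1+|u|)^N.$$
The Green function of the strip satisfies
$$G(z,p)=\ln\left|\frac{e^{z/4}-e^{\bar p/4}}{e^{z/4}-e^{p/4}}\right|\le\ln\coth\frac{|\operatorname{Re}(z-p)|}8 .$$

The function $\ln|F|-\sum_pG(\cdot,p)$, summed over the poles, is subharmonic and grows at most logarithmically. It is therefore bounded by the Poisson integral of its boundary values. At a point of the middle line, each boundary line has harmonic measure $1/2$, with exponentially decaying density. Thus
$$\ln|F(u+2\pi i)|\le\tfrac12\ln(\varepsilon M)+C+\sum_pG(u+2\pi i,p)\qquad(0\le u\le1). \tag{4.8}$$

The linear map from $P$ to $Q=P(\cdot+2\pi i)-P$ annihilates only constants, so $\max_{[0,1]}|Q|\ge cM$. Hence
$$|F(u+2\pi i)|=|F(u)-Q(u)|\ge cM$$
on a subset of $[0,1]$ of measure at least $1/2$. Average (4.8) over this subset, and use
$$\int_0^1G(u+2\pi i,p)\,du\le Ce^{-|\operatorname{Re}p|/4}.$$
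This gives $\frac12\ln(M/\varepsilon)\le C+CV(0)$. □

**Lemma 4.6** *Let $d\ge2$, $k=\lceil\nu\rceil-1$, $N\ge\nu$ and $\varphi\in\mathcal R_n$. Let $J$ be a compact interval with $|J|\ge1$ and $\varepsilon|J|^\nu\ge1$. Suppose that (4.7) holds for all $t\in J$, that*
$$|\varphi^{(k)}(u)-\varphi^{(k)}(t)|\le\varepsilon|u-t|^{\nu-k}\qquad(u,t\in J), \tag{4.9}$$
*and that the values of $\varphi$ at the ends of $J$ differ by at least $1/2$. Then $\varepsilon\ge c/\kappa_n$.*

*Proof* First let $d\le3$, so that $k=0$. Divide $J$ into intervals with lengths between $1/2$ and $1$. By (4.6), at most $Cn$ of them contain a point where $V>c_0$. On each of these, $\varphi$ changes by at most $\varepsilon$. On all the others together it changes by at most $C\varepsilon n$, by Lemma 4.5(i). Hence $1/2\le C\varepsilon n$.

Now let $d\ge4$, so that $\nu>1$. Put $w=\varepsilon^{-1/\nu}\le|J|$. Since $\kappa_n\ge1$, we may assume that $w$ is large. It suffices to prove
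$$n\ge c\,w\ln w, \tag{4.10}$$
because this implies $w\le Cn/\ln(n+1)$.

The two parts of Lemma 4.5 give $|\varphi'|\le C_1\varepsilon Ve^{C_1V}$ on $J$. Define
$$S=\Big\{t\in J:\ C_1V(t)>\tfrac{\nu-1}2\ln w\Big\}.$$
By (4.6), $|S|\le Cn/\ln w$. On $J\setminus S$ we have
$$|\varphi'|\le C_1w^{-(\nu+1)/2}\,V<1/w .$$
If $\int_{J\setminus S}|\varphi'|\ge1/4$, then (4.6) gives $n\ge cw^{(\nu+1)/2}$, and (4.10) follows. Otherwise $\int_S|\varphi'|\ge1/4$. We show that in this case $|S|\ge cw$, which also gives (4.10).

Let $K$ be a large constant. If $|\varphi'|\le K/w$ on $J$, then $|S|\ge w/(4K)$. If instead $|\varphi'(t)|>K/w$ for some $t\in J$, choose an interval $I\subset J$ of length $w$ containing $t$. By (4.9),
$$|\varphi'-P_t'|\le\varepsilon w^{\nu-1}=1/w\quad\text{on }I.$$
For $K$ large enough, the Remez inequality gives $|P_t'|\ge2/w$ on at least half of $I$. There $|\varphi'|\ge1/w$, so these points belong to $S$. □

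**Theorem 4.7** *For every $n\ge1$ and $g\in\mathcal G_n$, we have $e(g,\delta)\ge c\,\Phi_n(L)$. Consequently*
$$\inf_{g\in\mathcal G_n}e(g,\delta)\asymp\Phi_n(L),$$
*uniformly in $n\ge1$ and $0<\delta\le\delta_0(d,s)$.*

*Proof* Put $E=e(g,\delta)$. Since $\Phi_n(L)\le C$, we may assume that $E$ is below a small constant. By (4.2), $|\varphi(t)|\le C_2Et^{s/2}$ for $t\ge1$. Set $t_*=(4C_2E)^{-2/s}\ge1$, so that $|\varphi(t_*)|\le1/4$. By (4.3), $\varphi(t)\ge3/4$ for $t\ge2L$. Hence $t_*<2L$, that is,
$$E\ge cL^{-s/2}. \tag{4.11}$$

*The case $d\ge2$.* We apply Lemma 4.6 with
$$J=[t_*,4L],\qquad N=\max\{\nu,s/2\},\qquad\varepsilon=C_3E\max_{t\in J}t^{s/2-\nu},$$
where $C_3$ is large. Since $|J|\ge t_*$, we have $\varepsilon|J|^\nu\ge C_3Et_*^{s/2}\ge1$.

For $t<u\le2t$, condition (4.9) is contained in Lemma 4.2. For $u>2t$, it follows from the bounds on $|\varphi^{(k)}(t)|$ and $|\varphi^{(k)}(u)|$ in the same lemma, since $u-t\ge u/2$.

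For $t/2\le u\le2t$, condition (4.7) follows from Lemma 4.2 and Taylor's formula. For all other $u$ we have $|u-t|\ge t/2$. Then (4.2) and Lemma 4.2 give
$$|\varphi(u)|+|P_t(u)|\le CEt^{s/2}\big(|u-t|/t\big)^N\le\varepsilon|u-t|^N .$$

Thus $\varepsilon\ge c/\kappa_n$. If $s\ge2\nu$, this says that $E\ge cL^{\nu-s/2}/\kappa_n$. If $s<2\nu$, then $\varepsilon\asymp E^{2\nu/s}$, so $E\ge c\kappa_n^{-s/(2\nu)}$. Together with (4.11), these bounds give $E\ge c\Phi_n(L)$.

*The case $d=1$.* By (4.11), we may assume that $n\le c_2\ln L$ with a small constant $c_2$. We may also assume that $E\le L^{-s/2}\ln L$. Put $\rho_0=L^{1/3}$ and $\rho_1=\sqrt{2L}$. For large $L$, (4.1) and (4.3) give
$$|\psi|\le1/8\ \text{ on }[0,\rho_0],\qquad\psi\ge7/8\ \text{ on }[\rho_1,\infty).$$

Let $Z$ consist of $\rho_0$, $\rho_1$ and the points $\rho(t_j)$. Suppose that $\rho=\rho(t)\in[\rho_0/2,2\rho_1]$ has distance at least $1$ from $Z$. Since $dt/d\rho\ge2\rho$, we have $|t-t_j|\ge\rho_0/2$ for all $j$. Hence $V(t)\le ne^{-\rho_0/8}$. By (4.2), Lemma 4.5(i) applies with $k=0$, $N=s/2$ and $\varepsilon=C\ln L$. As $dt/d\rho\le C\sqrt L$ here, we obtain
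$$|\psi'(\rho)|\le1/L\qquad\text{if }\rho\in[\rho_0/2,2\rho_1]\text{ and }\operatorname{dist}(\rho,Z)\ge1. \tag{4.12}$$

Let $\Gamma(h)$ be the least number of closed intervals of length $h$ that cover $Z$. This function is nonincreasing and takes values in $\{1,\dots,n+2\}$. Hence $\Gamma(h)=\Gamma(8h)$ for all but at most $n+1$ integer powers $h$ of $8$. If $c_2$ is small, at least $c\ln L$ powers with this property lie in $[2,L^{1/4}]$.

Fix such an $h$ and a minimal cover. Its centres are more than $7h$ apart, since otherwise two of its intervals would fit into one of length $8h$. Let $m_1<\dots<m_q$ be the centres from the interval containing $\rho_0$ to the interval containing $\rho_1$. Estimate (4.12) holds at every point of $[m_1-2h,m_q+2h]$ at distance at least $h$ from these centres. Therefore
$$\sum_{i=1}^qW_h\psi(m_i)=\psi(m_q+h)-\psi(m_1-h)+O(L^{-1/2})\ge\tfrac12 .$$
One of the terms is at least $1/(2n+4)$. Selecting this term for each $h$ and applying Lemma 4.3 with $R=2\rho_1$, we find
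$$\frac{c\ln L}{n}\le CEL^{s/2}.$$
Together with (4.11), this proves the lower bound. The matching upper bound is Theorem 3.3. □

No method of any kind has worst-case error of smaller order than $L^{-s/2}$. Indeed, both images $\pm cL^{-s/2}\cos(\sqrt{2L}\,z_1)$ are compatible with $y^\delta=0$. We can now read off the cost of this optimal order.

**Corollary 4.8** *Define $n_d(L)$ by*

| Dimension | $d=1$ | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|---|
| $n_d(L)$ | $\ln L$ | $\sqrt L$ | $L$ | $L\ln L$ |

*If $g\in\mathcal G_n$ and $e(g,\delta)\le KL^{-s/2}$, then $n\ge c(d,s,K)\,n_d(L)$. Conversely, the method (2.2) with $\ell=L/4$ and $n=\lceil n_d(L)\rceil$ has error $O(L^{-s/2})$ for every $s>0$. Its parameters do not depend on $s$.*

*Proof* By Theorem 4.7, the hypothesis bounds $\Lambda_n(L)$ in terms of $d$, $s$ and $K$. Solving for $n$ gives the first statement. For the stated choice of $n$ we have $\Lambda_n(L/4)\le C$, so the second statement follows from Lemma 3.2. □

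## 5 A-posteriori parameter choice and image deblurring

A stopping rule or an aggregation procedure selects $g$ after seeing the data, so a worst-case bound for each fixed $g$ does not immediately apply to it. Translation invariance lets us place all the difficult examples in one image.

**Theorem 5.1** *There are $x_*$ and $\eta_*$, depending only on $d$ and $s$, with $\|x_*\|_{C^s}\le1$ and $\|\eta_*\|_\infty\le1$, such that*
$$\|x_*-R_g(Ax_*+\delta\eta_*)\|_\infty\ge c\,e(g,\delta)$$
*for all $\delta\ge0$, $n\ge1$ and $g\in\mathcal G_n$. Hence the lower bounds of Theorems 4.4 and 4.7 hold for every rule that selects a filter of the respective class from the data.*

*Proof* Choose a countable uniformly dense subset of the compactly supported functions in the unit ball of $C^s$. Do the same for the compactly supported continuous functions bounded by $1$. List the resulting pairs $(x,0)$ and $(0,\eta)$ as $(x_i,\eta_i)$, with each pair occurring infinitely often.

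Choose points $z_i$ so that the translated pair $(x_i,\eta_i)(\cdot-z_i)$ is supported in a ball about $z_i$ at distance at least $i$ from all the other such balls. Put
$$x_*=c_3\sum_ix_i(\cdot-z_i),\qquad\eta_*=\sum_i\eta_i(\cdot-z_i).$$
The separation of the supports gives the norm bounds for a suitable $c_3>0$.

Along the occurrences of a fixed pair $(x,\eta)$, the translates $(x_*,\eta_*)(\cdot+z_i)$ converge boundedly and pointwise to $(c_3x,\eta)$. Both $f(A^*A)$ and $R_g$ are convolutions with finite measures. So the error, which is a continuous function, has values at these $z_i$ converging to
$$c_3\,(f(A^*A)x)(0)-\delta\,(R_g\eta)(0).$$
Multiplication by $\chi(|z|/R)$ is bounded on $C^s$ uniformly in $R\ge1$. Letting $R\to\infty$ and using density, we see that the supremum over the listed pairs is at least $\max\{c\,b(g),\delta\|R_g\|\}$. □

**Example 5.2** Let $d=2$, and run FNSIT with $\alpha_j=q^j$, $0<q<1$, as in [5]. After $n$ steps,
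$$\gamma=\sum_{j\le n}(q^{-j}+q^{-2j}),\qquad\ln\gamma\sim2n\ln(1/q).$$
For the exact data $Ax_*$, Theorems 4.4 and 5.1 give
$$\|x_*-x_n\|_\infty\ge c(q,s)\,n^{(1-s)/2}$$
for all large $n$. If $s<1$, the error tends to infinity although there is no noise.

For Lipschitz images ($s=1$), the worst-case error of NSIT and FNSIT stays above a positive constant, whatever the parameters and stopping rule. By contrast, $n$ relaxed steps give an error of order
$$\frac1n+\frac1{\sqrt{\ln(1/\delta)}},$$
and no filter in $\mathcal G_n$ achieves a smaller order.

**Example 5.3** The restriction to functions of $A^*A$ matters. The two-dimensional Gaussian blur is a tensor product of one-dimensional blurs, a structure used in [5] to compute the singular value decomposition.

Apply the one-dimensional method (2.2) in each coordinate, with $\ell=L/8$ and $n=\lceil\ln L\rceil$. Let $M_1,M_2$ be the corresponding operators $R_gA$. By Lemma 3.2 they are uniformly bounded. The identity
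$$I-M_1M_2=(I-M_1)+M_1(I-M_2)$$
then gives an approximation error $O(L^{-s/2})$. The noise term is at most $C\delta e^{4\ell}=C\delta^{1/2}$. Thus $2\lceil\ln L\rceil$ coordinatewise solves attain the optimal order, while rational functions of the full operator need degree of order $\sqrt L$.

## 6 Conclusion

For Gaussian blur on $\mathbb R^d$, Hölder images and bounded noise, (1.3) gives the exact order of the best maximum-norm error of a rational filter of any prescribed degree. In this setting it answers the question of which rational factor should be added to the Tikhonov step. Unrelaxed factors, including the one with parameter $\alpha^2$, do not improve the order of a single solve. Relaxed steps with parameters between $\alpha^2$ and $\alpha$ do, and no other rational factor of the same degree improves on them by more than a constant.

The results concern the continuous problem on the whole space, and the image in Theorem 5.1 has unbounded support. We have not optimized the constants or run numerical experiments. The corresponding orders on a fixed bounded domain, and in $L^p$ for $1<p<\infty$, $p\ne2$, are not determined here.
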